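\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\J}{\mathcal{J}}
\newcommand{\Prof}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Dec}{$\Sigma$\textsc{D-Dec}}
\newcommand{\DecW}{$\Sigma$\textsc{D}$_w$\textsc{-Dec}}
\newcommand{\intuition}[1]{\textit{#1}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof that Two Extensions of the Spearman Footrule are NP-hard for Three Voters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Spearman footrule aggregates rankings by minimizing the total displacement of the candidates. In the collective scheduling rule of Pascual et al.\ (2018), candidates are tasks with lengths, and positions become completion times. In the weighted footrule of Kumar and Vassilvitskii (2010), the displacement of each candidate is also multiplied by its length. Durand (2026) proved that the first extension is NP-hard for 3 voters and the second for 4 voters. We prove both results with one short reduction from \textsc{3-Partition}, which needs no exchange argument and no description of optimal schedules. It shows that both decision problems are strongly NP-complete for every fixed number $v\geq 3$ of voters. This includes the weighted footrule with 3 voters, which Durand left open.
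\end{abstract}

\begin{keyword}
Computational social choice \sep Complexity theory \sep Scheduling \sep Rank aggregation
\end{keyword}

\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

This paper is about the complexity of computing a collective schedule~\cite{pascual2018,durand2022} when there are few voters. A group shares a set of tasks of various lengths, which have to be executed one after the other. They may be the stages of a public construction project, or the events hosted in a single hall. Each member of the group, called a voter, submits the order that she likes best, and one order has to be chosen for everybody.

The $\Sigma$D rule of Pascual et al.~\cite{pascual2018} compares the completion time of each task with its completion time in the schedule of each voter, and selects a schedule for which the absolute differences have the smallest sum. When all lengths are 1, a schedule is just a ranking, and the rule is the Spearman footrule~\cite{diaconis1977}. A second extension of the footrule, due to Kumar and Vassilvitskii~\cite{kumar2010}, multiplies each difference by the length of the task.

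\medskip

\noindent{\bf Related work.}
An optimal ranking for the classical footrule can be found in polynomial time by minimum-cost matching~\cite{dwork2001}. The related Kemeny rule is NP-hard for 4 voters~\cite{dwork2001}, and the case of 3 voters was recently shown to be NP-hard as well~\cite{peters2026,madarasi2026}.

For collective schedules, Pascual et al.~\cite{pascual2018} show that minimizing the total tardiness is strongly NP-hard, and Durand and Pascual~\cite{durand2022} show that the $\Sigma$D rule is NP-hard. In both results the number of voters is unbounded.

The closest work is that of Durand~\cite{durand2026}, who gives two reductions from \textsc{3-Partition}. The first has 4 voters and applies to both extensions. The second, which gives his main theorem, has 3 voters and applies to $\Sigma$D only. Its analysis brings an optimal schedule into a normal form through three exchange lemmas, computes the cost of each family of tasks, and ends with a case distinction. Durand also observes that both problems are easy for 2 voters, and leaves open the weighted problem with 3 voters.

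\medskip

\noindent{\bf Our contribution.}
We give a short proof that the $\Sigma$D problem is strongly NP-complete for 3 voters, and in fact for every fixed $v\geq3$ (Theorem~\ref{thm:main}). With another threshold, the same instance gives the same conclusion for the weighted problem (Theorem~\ref{thm:weighted}). This recovers all the hardness results of~\cite{durand2026} and settles the case left open there. The only external result used is the strong NP-completeness of \textsc{3-Partition}.

Several ingredients come from~\cite{durand2026}: integer tasks scaled by a large factor, separators made of many unit tasks, voters who exchange the integer tasks with different sets of dummy tasks, and task-by-task lower bounds on the cost. Filling the gaps between separators with long dummy tasks already appears in the tardiness reduction of~\cite{pascual2018}.

The simplification comes from the sizes of the tasks. All our dummy tasks are long, and all the unit tasks together are shorter than the scaling factor. Hence, in \emph{every} schedule, a unit task can be near its intended position only if the long tasks before it have exactly the right total length. This observation replaces the normal form. Moreover, the long tasks are so few that a trivial bound on their cost is enough for $\Sigma$D, and this bound replaces the cost computations.

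\medskip

\noindent{\bf Organization of the paper.}
Section~\ref{sec:preliminaries} fixes the notation. Section~\ref{sec:complexity} contains the reduction and the two theorems. Section~\ref{sec:conclusion} mentions what remains open.

\section{Preliminaries}
\label{sec:preliminaries}

\subsection{Notations}

We write $[n]$ for $\{1,\dots,n\}$. There is a set $\J$ of tasks, and task $i$ has a positive integer length $p_i$. A \emph{schedule} $S$ is an ordering of $\J$, executed from time $0$ without idle time or preemption. The completion time $C_i(S)$ is thus the total length of $i$ and of the tasks that precede it. A \emph{profile} $\Prof=(V_1,\dots,V_v)$ consists of one schedule for each of $v$ voters, and $d_{i,k}=C_i(V_k)$ is the \emph{due date} of task $i$ for voter $k$.

The \emph{deviation} of task $i$ when it completes at time $C$ is
\[
\delta_i(C)=\sum_{k\in[v]}|C-d_{i,k}|.
\]
The $\Sigma$D rule and the weighted footrule minimize, respectively,
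\[
D(S,\Prof)=\sum_{i\in\J}\delta_i(C_i(S))
\qquad\text{and}\qquad
D_w(S,\Prof)=\sum_{i\in\J}p_i\,\delta_i(C_i(S)).
\]

\section{Computational Complexity}
\label{sec:complexity}

We begin with a remark on tasks about which all voters but one agree. If at least $v-1$ of the due dates of task $i$ are equal to $h$, then for every $C$,
\begin{equation}
\delta_i(C)\;\geq\;\delta_i(h)+(v-2)\,|C-h|.
\label{eq:majority}
\end{equation}
Indeed, when the completion time moves from $h$ to $C$, these $v-1$ terms grow from $0$ to $|C-h|$, and the remaining term decreases by at most $|C-h|$.

We study the following decision problem.

\medskip
\noindent\Dec:\\
\textbf{Input:} Tasks $\J$ with their lengths, a profile $\Prof$, and an integer $Z$.\\
\textbf{Question:} Does some schedule $S$ satisfy $D(S,\Prof)\leq Z$?
\medskip

The problem \DecW{} is defined in the same way with $D_w$. Both problems are clearly in NP. With at most two voters both are easy, as noted in~\cite{durand2026}: by~\eqref{eq:majority}, the schedule $V_1$ then minimizes the deviation of every task when $v=2$, and it has cost $0$ when $v=1$.

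\begin{theorem}
\label{thm:main}
For every fixed number $v\geq3$ of voters, and in particular for 3 voters, \Dec{} is strongly NP-complete.
\end{theorem}

\begin{proof}
We reduce from the following problem, which is NP-complete even when $B$ is bounded by a fixed polynomial in $q$~\cite[Problem SP15]{garey1979}.

\medskip
\noindent\textsc{3-Partition}:\\
\textbf{Input:} Positive integers $B$ and $x_1,\dots,x_{3q}$ such that $\sum_i x_i=qB$ and $B/4<x_i<B/2$ for all $i$.\\
\textbf{Question:} Can the $x_i$ be split into $q$ triplets, each of sum $B$?
\medskip

Let
\[
m=(v+1)q,\qquad N=8vm^2B,\qquad K=2mN.
\]
The reduced instance has three kinds of tasks:
\begin{itemize}
\item a set $\T$ of \emph{integer tasks} $t_1,\dots,t_{3q}$, where $t_i$ has length $Kx_i$;
\item $vq$ \emph{fillers}, each of length $KB$;
\item $m$ \emph{separator sets} $A_1,\dots,A_m$, each made of $N$ tasks of length 1 in a fixed order. Their union is the set $\A$ of \emph{separator tasks}.
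\end{itemize}
We call the integer tasks and the fillers \emph{long}. There are $(v+3)q\leq 2m$ long tasks. Their lengths are multiples of $K$ and add up to $mKB$, whereas the lengths of the separator tasks add up to only $mN=K/2$.

To describe the profile, lay out from time $0$ the \emph{template}
\[
\square\;A_1\;\square\;A_2\;\cdots\;\square\;A_m,
\]
where each $\square$ is a \emph{slot} of length $KB$. Cut it into $v+1$ \emph{segments}, each made of $q$ slots and $q$ separator sets. The next-to-last segment is \emph{free}, and the others belong to voters $1,\dots,v$, from left to right. Put one filler in each slot outside the free segment. The \emph{home} $h_i$ of a filler or separator task $i$ is its completion time in the template.

Voter $k$ turns the template into her schedule $V_k$ in two steps. She moves the $q$ fillers of her own segment into the $q$ slots of the free segment. She then moves the separator tasks of her own segment to the start of that segment, keeping their order, and fills its remaining $qKB$ time units with $t_1,\dots,t_{3q}$. Figure~\ref{fig:profile} shows an example. Each filler and each separator task is moved by at most one voter, so at least $v-1$ of its due dates are equal to its home.

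\begin{figure}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
$\begin{array}{r|c|c|c|c|}
\multicolumn{1}{c}{} & \multicolumn{1}{c}{\text{voter 1}} & \multicolumn{1}{c}{\text{voter 2}} & \multicolumn{1}{c}{\text{free}} & \multicolumn{1}{c}{\text{voter 3}}\\
\cline{2-5}
\text{template} & f_1\,A_1\,f_2\,A_2 & f_3\,A_3\,f_4\,A_4 & \square\,A_5\,\square\,A_6 & f_5\,A_7\,f_6\,A_8\\
\cline{2-5}
V_1 & A_1\,A_2\;\T & f_3\,A_3\,f_4\,A_4 & f_1\,A_5\,f_2\,A_6 & f_5\,A_7\,f_6\,A_8\\
V_2 & f_1\,A_1\,f_2\,A_2 & A_3\,A_4\;\T & f_3\,A_5\,f_4\,A_6 & f_5\,A_7\,f_6\,A_8\\
V_3 & f_1\,A_1\,f_2\,A_2 & f_3\,A_3\,f_4\,A_4 & f_5\,A_5\,f_6\,A_6 & A_7\,A_8\;\T\\
\cline{2-5}
\end{array}$
\caption{The template and the profile for $v=3$ and $q=2$. Each column is a segment, and $f_1,\dots,f_6$ are the fillers.}
\label{fig:profile}
\end{figure}

Finally, set
\[
Z=\sum_{a\in\A}\delta_a(h_a)+NK/2.
\]
The number of tasks, their lengths and $Z$ are polynomially bounded in $q$, and the instance can be built in polynomial time.

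\smallskip
\intuition{No voter needs to know a solution of \textsc{3-Partition}, because each one gives up the separators of one segment. The majority still wants every separator task at home, and this is possible only if a solution exists.}

\begin{lemma}
\label{lem:gap}
\begin{enumerate}
\item[(a)] If the \textsc{3-Partition} instance is a yes-instance, there is a schedule $S^*$ in which all fillers and separator tasks complete at their homes and all integer tasks lie in the free segment.
\item[(b)] If it is a no-instance, then for every schedule $S$ there is $j\in[m]$ such that $|C_a(S)-h_a|>K/2$ for all $a\in A_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Fill each of the $q$ empty slots of the template with the tasks of one triplet.

(b) List the long tasks in the order of $S$. Suppose that, for every $j\in[m]$, some prefix of this list has total length $jKB$. Then the list splits into $m$ groups of length $KB$. Each filler is a group on its own, so the other $q$ groups split the $x_i$ into parts of sum $B$. These parts are triplets because $B/4<x_i<B/2$, a contradiction.

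Hence there is $j\in[m]$ such that no prefix has length $jKB$. Let $a\in A_j$. Counting long tasks (or slots) and separator tasks separately, we can write
\[
C_a(S)=Ky+r\qquad\text{and}\qquad h_a=KjB+r',
\]
where $Ky$ is the length of a prefix of the list and $1\leq r,r'\leq K/2$. Since $y$ is an integer different from $jB$, we get $|C_a(S)-h_a|\geq K-|r-r'|>K/2$.
\end{proof}

We can now check both directions of the reduction.
\begin{itemize}
\item Suppose that the \textsc{3-Partition} instance is a yes-instance, and take $S^*$ from Lemma~\ref{lem:gap}(a). The separator tasks contribute $\sum_{a\in\A}\delta_a(h_a)$. All completion times and due dates lie between $0$ and $2mKB$, so the long tasks contribute at most $2m\cdot v\cdot 2mKB=NK/2$. Thus $D(S^*,\Prof)\leq Z$.

\item Suppose that it is a no-instance, and let $S$ be any schedule. Ignore the long tasks and apply~\eqref{eq:majority}, with $v-2\geq1$, to each separator task. Lemma~\ref{lem:gap}(b) then gives
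\[
D(S,\Prof)\;\geq\;\sum_{a\in\A}\delta_a(h_a)+\sum_{a\in\A}|C_a(S)-h_a|\;>\;\sum_{a\in\A}\delta_a(h_a)+NK/2\;=\;Z.
\]
\end{itemize}
This proves the theorem.
\end{proof}

We turn to the weighted footrule, where the long tasks are no longer cheap to move. Here we use the classical fact that $\sum_i p_iC_i(S)$ does not depend on $S$, which is the case of equal ratios in Smith's rule~\cite{smith1956}. Indeed, this sum contains $p_i^2$ once for each task and $p_ip_j$ once for each unordered pair of distinct tasks. We denote its value by $W$.

\begin{theorem}
\label{thm:weighted}
For every fixed number $v\geq3$ of voters, and in particular for 3 voters, \DecW{} is strongly NP-complete.
\end{theorem}

\begin{proof}
We keep the tasks and the profile of Theorem~\ref{thm:main} and change only the threshold. Sort the due dates of task $i$ as $e_{i,1}\leq\dots\leq e_{i,v}$, and call the interval $[e_{i,v-1},e_{i,v}]$ the \emph{window} of $i$. For every $C$,
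\[
\delta_i(C)\;\geq\;\sum_{k<v}(C-e_{i,k})+(e_{i,v}-C)\;=\;(v-2)\,C+c_i,
\]
where $c_i=e_{i,v}-\sum_{k<v}e_{i,k}$. Equality holds if and only if $C$ is in the window of $i$. Multiplying by $p_i$ and summing over the tasks, we obtain for every schedule $S$
\[
D_w(S,\Prof)\;\geq\;Z_w,\qquad\text{where}\qquad Z_w=(v-2)\,W+\sum_{i\in\J}p_ic_i .
\]
The integer $Z_w$ is polynomially bounded and computable in polynomial time, and we take it as the threshold. A schedule meets it if and only if every task completes in its window. The windows are as follows.
\begin{itemize}
\item The window of a filler contains its home, since $v-1$ of its due dates are equal to its home.
\item The window of a separator task $a$ is the single point $h_a$. Indeed, at least $v-1\geq2$ of its due dates are equal to $h_a$, and no voter moves it to a later time.
\item The window of an integer task contains the whole free segment. Indeed, voters $1,\dots,v-1$ execute this task before the free segment, and voter $v$ executes it after.
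\end{itemize}
For a yes-instance of \textsc{3-Partition}, the schedule $S^*$ of Lemma~\ref{lem:gap}(a) therefore meets the threshold. For a no-instance, Lemma~\ref{lem:gap}(b) shows that in every schedule some separator task misses its window, so no schedule meets the threshold.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For a fixed number of voters, the two extensions of the Spearman footrule have the same complexity: they are polynomial for at most 2 voters and strongly NP-complete for 3 or more. Our reduction uses tasks whose lengths grow with the input, and the due dates of an integer task are far apart. It therefore does not address the two parameters proposed in~\cite{durand2026}, namely the largest length of a task and the largest spread of the due dates of a task.

\end{document}
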